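# MINIMUM-VARIANCE POLICY OPTIMIZATION CAN TAKE EXPONENTIAL TIME: THE CRITICAL RETURN OFFSET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A policy can be improved by replacing it with the behavioral policy that evaluates it with minimum variance. The resulting iteration needs no step size and no explicit trust region. Over Markov policies, it was only known to approach stationary points. We determine its iteration complexity in tabular problems with horizon $H$ and returns in $[0,1]$, translated by an offset $c$. The iteration converges to a global optimum for every $c>0$. For $c\geq10$, the worst-case number of iterations is $\exp(\Theta(H/c^2))$, up to polynomial factors. With any bounded offset, including none, it can remain a constant away from optimality for $\exp(\Omega(H))$ iterations. This happens with exact updates, from the uniform policy, with polynomially many states and actions. Polynomial convergence is guaranteed precisely when the offset is at least of order $\sqrt{H/\log H}$. The results hold for every moment order $\alpha\geq1$, so they cover trajectory-based expectation-maximization. They also apply to natural policy gradient with step sizes that vary within a factor $1+1/c$.

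## 1 INTRODUCTION

Importance Sampling (IS) can reduce variance when the behavioral distribution is chosen well (Kahn & Marshall, 1953; Hanna et al., 2017). The paper *Exploiting Minimum-Variance Policy Evaluation for Policy Optimization*, which we cite as EMV, turns this into a method for Policy Optimization (PO). A later version is Metelli et al. (2023). The method repeatedly replaces the current policy with the behavioral policy that minimizes the $\alpha$-moment of the IS estimator. EMV establishes global convergence when every trajectory distribution is available. An agent does not control the transitions, however, and for restricted classes the guarantees are monotone improvement and stationarity. Returns are made non-negative by a translation, and EMV observes that the smallest translation gives the widest implicit trust region.

The case $\alpha=1$ is expectation-maximization on whole trajectories (Dayan & Hinton, 1997; Le Roux, 2016; Ghosh et al., 2020). There, too, an offset is regarded as something that slows learning down. Global results concern the related update $\pi\mapsto\pi Q^\pi/V^\pi$, which describes reward-weighted regression on the reward-to-go and success conditioning with terminal rewards (Russo, 2026). Štrupl et al. (2022) prove that it converges to an optimal policy. Brun & Sun (2026) give an $O(\varepsilon^{-p})$ iteration bound in discounted problems, with $p$ depending on the instance. These analyses cover neither $\alpha>1$ nor the rewards collected before a state is reached.

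Among gradient methods, Natural Policy Gradient (NPG) with a constant step size has a dimension-free $O(1/k)$ rate (Agarwal et al., 2021; Barua & Khodadadian, 2026). Softmax policy gradient, whose steps are scaled by visitation probabilities, can take exponential time (Li et al., 2023). The minimum-variance update has no such scaling, so one might expect it to behave like NPG.

We ask: "*Is the implicit trust region enough to make variance minimization an efficient way of finding an optimal policy?*" The answer depends on the offset. A Markov policy merges all the paths that lead to a state, and their average past reward sets the step size at that state. This average changes as the earlier decisions change. The resulting fluctuations have relative size at most $1/c$, but they can compound along the horizon.

**Outline of the Contributions** After the background (Section 2), we characterize the Markov update and show that it improves the value of every state (Section 3). We prove global convergence and an $\exp(O(H/c^2))$ upper bound (Section 4). Our main result is a matching lower bound, which identifies the critical offset (Section 5). All proofs are in Appendix A.

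## 2 PRELIMINARIES

**Markov Decision Processes** We consider finite episodic MDPs with initial state $s_0$, transition model $P$ and rewards $r(s,a,s')\geq0$. Every state is reachable. A trajectory $\tau$ has at most $H$ transitions and never repeats a state, as happens when the state includes the time step. Its return $\mathcal R(\tau)$ is the sum of its rewards and lies in $[0,1]$.

Policies are tabular and Markov. We write $p_\pi$, $V^\pi$, $Q^\pi$ and $J(\pi)=V^\pi(s_0)$ for the trajectory distribution, the value functions and the expected return. A star denotes optimal values. The initial policy $\pi_0$ has full support, and
$$\Lambda=\max_{s,a}\log\frac1{\pi_0(a|s)}.$$

**Minimum-Variance Iteration** Fix an offset $c\geq0$ such that $c+\mathcal R>0$ on every trajectory. For $\alpha>1$, the iteration is
$$\pi_{k+1}=\arg\min_\mu\ \mathbb E_{\tau\sim p_\mu}\left[\left(\frac{p_{\pi_k}(\tau)}{p_\mu(\tau)}\right)^{\alpha}\big(c+\mathcal R(\tau)\big)\right].\tag{1}$$
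This is the Rényi projection in Equation (5) of EMV with $h(\mathcal R)=(c+\mathcal R)^{1/\alpha}$. For this transformation, their Theorem 5.2 shows that $J(\pi_k)$ is non-decreasing. For $\alpha=2$, the policy $\pi_{k+1}$ minimizes the variance of the IS estimator of $\mathbb E_{\pi_k}[h(\mathcal R)]$.

For $\alpha=1$, we interpret (1) as the KL projection, which maximizes $\mathbb E_{\pi_k}[(c+\mathcal R)\log p_\mu]$. With $c=0$, this fits a Markov policy to trajectories that are kept with probability $\mathcal R(\tau)$. We abbreviate $V^{\pi_k},Q^{\pi_k}$ as $V_k,Q_k$.

**Implicit Trust Region** For $\alpha>1$ and $c>0$, comparing with $\mu=\pi_k$ in (1) bounds the Rényi divergence:
$$D_\alpha(p_{\pi_k}\|p_{\pi_{k+1}})\leq\frac{\log(1+1/c)}{\alpha-1}.$$
Thus the offset controls a trust region that does not depend on $H$.

## 3 MINIMUM-VARIANCE MARKOV POLICY

Given full-support policies $\pi,\mu$, set $\tilde\pi(a|s)=\pi(a|s)^\alpha\mu(a|s)^{1-\alpha}$. The *weight* of a path is the product of its factors $\tilde\pi(a|s)P(s'|s,a)$. Define $\Phi(s,y)=c+y$ at terminal states, and elsewhere
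$$\Phi(s,a,y)=\sum_{s'}P(s'|s,a)\,\Phi\big(s',y+r(s,a,s')\big),\qquad\Phi(s,y)=\sum_a\tilde\pi(a|s)\,\Phi(s,a,y).$$
These are the moments still to be incurred after a past reward $y$. Let $\widehat b(s)$ be the weighted average, over paths from $s_0$ to $s$, of the reward collected along the path.

A *baseline* $b$ assigns a number to each state. It defines the update
$$\mu(a|s)=\pi(a|s)\left(\frac{\phi(s,a)}{\bar\phi(s)}\right)^{1/\alpha},\quad\phi(s,a)=\Phi(s,a,b(s)),\quad\bar\phi(s)=\Big(\sum_a\pi(a|s)\phi(s,a)^{1/\alpha}\Big)^\alpha.\tag{2}$$
Given $\pi$ and $b$, Equation (2) determines $\mu$ by backward induction. It also gives $\Phi(s,b(s))=\bar\phi(s)$.

**Proposition 3.1.** *For a full-support $\pi_k=\pi$, problem (1) has a unique solution, which has full support. A full-support policy $\mu$ is this solution if and only if it satisfies (2) with $b=\widehat b$.*

For $\alpha=1$, the update is $\mu\propto\pi\cdot(c+\widehat b+Q^\pi)$. For $\alpha>1$, the quantity $\phi$ also depends on how the policy changes at later states. The next result controls this effect. Let $\bar y(s)$ be $1$ minus the largest total reward of a path starting at $s$. Call $b$ *admissible* if $0\leq b\leq\bar y$. The true baseline $\widehat b$ is admissible.

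**Theorem 3.2.** *Let $c\geq10$, and let $\mu$ be given by (2) with any admissible baseline. Then $V^\mu\geq V^\pi$ and $Q^\mu\geq Q^\pi$ everywhere. Moreover, $\bar\phi(s)\leq c+b(s)+V^\pi(s)$ and*
$$c+b(s)\leq\phi(s,a)=c+b(s)+Q^\pi(s,a)-e(s,a),\qquad0\leq e\leq(\alpha-1)(Q^\mu-Q^\pi).$$

Along the iteration, the errors $e(s,a)$ therefore sum to at most $\alpha-1$. Up to these errors, (1) changes the log-odds of two actions as NPG would, with a step size between $1/(\alpha(c+1))$ and $1/(\alpha c)$.

## 4 CONVERGENCE PROPERTIES

We first strengthen stationarity to optimality.

**Theorem 4.1.** *For every $\alpha\geq1$ and $c>0$, we have $V_k(s)\to V^*(s)$ at every state.*

The following quantitative bound does not depend on the number of states.

**Theorem 4.2.** *Let $\alpha\geq1$, $c\geq10$ and $B=\alpha(c\Lambda+1)$. For every $\nu\in(0,1)$, every state $s$ and every $k\geq0$,*
$$V^*(s)-V_k(s)\leq\frac{4BH}{(k+1)^\nu}\exp\left(\frac{48H}{(1-\nu)c^2}\right).$$
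*In particular, $\pi_k$ is $\varepsilon$-optimal once $k\geq(4BH/\varepsilon)^2\exp(192H/c^2)$.*

Comparing the largest and smallest step sizes would lose a factor $1+1/c$ per layer. The theorem loses only $1+O(1/c^2)$. Step sizes cause harm by correlating with the sign of the optimal action's advantage. Since values are monotone, rapid sign changes must have small amplitude. Lemma A.1 quantifies this through an interpolation inequality of Landau–Kolmogorov type.

## 5 EXPONENTIAL LOWER BOUND

The exponential factor in Theorem 4.2 is unavoidable.

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. Let $\alpha\geq1$, $c\geq0$ and $H\geq C(1+c)^2$. There exist an MDP with horizon at most $H$, at most $2H$ states, at most two actions per state and positive returns, and an initial policy with $\Lambda\leq C(1+c)^4\log H$, such that*
$$J^*-J(\pi_k)\geq\frac1C\qquad\text{for all }k\leq\exp\left(\frac{H}{C(1+c)^2}\right).$$
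*The same conclusion holds from the uniform policy, with at most $H^{C(1+c)^4}$ actions per state.*

As in Li et al. (2023), delays accumulate along a chain of states, but their source is different. Our construction has three ingredients.

1. At each state of the chain, the values of the two actions rise as staircases in $\log k$. The staircases have slightly different periods, so they cross repeatedly.
2. The baseline oscillates so that steps are slightly larger while the suboptimal action is ahead. This delays the state, and makes its own value a staircase that other states can use.
3. The oscillation is produced by the algorithm itself. Early in the trajectory, it learns its way through nearly equivalent options that pay different rewards before entering the chain.

### 5.1 Critical Offset

**Corollary 5.2.** *Fix $\alpha\geq1$ and offsets $10\leq c(H)\leq H^{O(1)}$. The worst-case number of iterations needed for $\varepsilon$-optimality is polynomial in $H$, $\Lambda$ and $1/\varepsilon$ if and only if $c(H)=\Omega(\sqrt{H/\log H})$.*

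So a larger offset shortens each step and yet can reduce the worst-case running time exponentially. The same law governs the sensitivity of NPG to its step sizes.

**Corollary 5.3.** *Let $c\geq10$, and consider $\pi_{k+1}(a|s)\propto\pi_k(a|s)\exp(Q_k(s,a)/\xi_k(s))$ with $\xi_k(s)\in[c,c+1]$. The bound of Theorem 4.2 with $\alpha=1$ holds for every such schedule. The conclusion of Theorem 5.1 holds for some such schedule.*

### 5.2 Role of Memory

For contrast, the standard multiplicative-weights argument (Cover, 1984; Even-Dar et al., 2009) applies once the baseline cannot move.

**Remark 5.4.** *Let $c>0$, and suppose that all paths to any given non-terminal state carry the same reward. Then*
$$\log\frac{c+J^*}{c+J(\pi_k)}\leq\frac{\alpha\Lambda H}{k+1}.$$

Appending the accumulated reward to the state enforces this condition. That extra number does not change the optimal return, but it can make (1) exponentially faster.

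## 6 DISCUSSION AND CONCLUSIONS

Variance minimization over tabular Markov policies does find an optimal policy. A horizon-independent implicit trust region does not make it efficient, however. A polynomial guarantee requires an offset of order $\sqrt{H/\log H}$, or a change to the method such as remembering past rewards.

The results concern exact updates. The quantitative upper bound requires $c\geq10$. For $0<c<10$, we prove only global convergence and the exponential lower bound. The constant $C$ is very large, and we make no claim about typical benchmarks. Some transition probabilities of the hard instance come from a fixed-point theorem, and we do not bound their bit length.

# A PROOFS AND DERIVATIONS

The functions $\Phi(s,\cdot)$ and $\Phi(s,a,\cdot)$ are affine. Denote their slopes by $W(s)$ and $W(s,a)$. Jensen's inequality gives $\sum_a\tilde\pi(a|s)\geq1$, so $W\geq1$. Since rewards are non-negative, $\Phi\geq(c+y)W$. Under (2),
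$$\tilde\pi=\pi\,(\bar\phi/\phi)^{\vartheta},\qquad\vartheta=1-1/\alpha.\tag{3}$$

## A.1 PROOFS OF SECTION 3

*Proof of Proposition 3.1.* Let $\alpha>1$. The objective is a positive combination of the terms $\exp(-(\alpha-1)\sum_t\log\mu(a_t|s_t))$, and every state-action pair occurs in one of them. It is therefore strictly convex and diverges at the boundary. Its unique minimizer is its only interior stationary point on the product of simplices.

A trajectory visits $s$ at most once. As a function of $\mu(\cdot|s)$, the objective is thus a constant plus a positive multiple of
$$\sum_a\pi(a|s)^\alpha\mu(a|s)^{1-\alpha}\,\Phi(s,a,\widehat b(s)).$$
The last factor does not depend on $\mu(\cdot|s)$, and stationarity is exactly (2). For $\alpha=1$, the problem separates into maximizing $\sum_a\pi(a|s)\Phi(s,a,\widehat b(s))\log\mu(a|s)$ at each state, with the same conclusion. □

*Proof of Theorem 3.2.* We prove by backward induction that
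$$\Phi(s,y)+(W(s)-1)^2\leq c+y+V^\pi(s),\qquad0\leq y\leq\bar y(s).\tag{4}$$
Equality holds at terminal states. Suppose (4) holds at the successors of $s$. Since $\bar y(s)+r(s,a,s')\leq\bar y(s')$, convexity gives
$$\Phi(s,a,y)+(W(s,a)-1)^2\leq c+y+Q^\pi(s,a)\leq c+1.\tag{5}$$
Hence $\phi(s,a)\in[c,c+1]$ and $W(s,a)\in[1,1.1]$. As $W(s)\geq1$, it suffices to prove (4) at $y=\bar y(s)$.

Take expectations over $a\sim\pi(\cdot|s)$, and write $W$ for $W(s,a)$. Put $X=\phi/\bar\phi\in[1/1.1,1.1]$, $v=\mathbb E(X-1)^2$ and $u=\operatorname{Var}W$. Then $\mathbb EX^{1/\alpha}=1$ and $u,v\leq0.01$. The functions
$$X-1-\alpha(X^{1/\alpha}-1),\qquad X^{-\vartheta}-1+\alpha\vartheta(X^{1/\alpha}-1)$$
vanish at $1$ together with their first derivatives. On this interval, their second derivatives are respectively at least $\vartheta/1.21$ and at most $2.67\vartheta$. Consequently,
$$\mathbb E\phi-\bar\phi\geq4\vartheta v,\qquad\mathbb EX^{-\vartheta}-1\leq1.34\vartheta v.$$
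Also $|X^{-\vartheta}-1|\leq1.21\vartheta|X-1|$. By (3) and Cauchy–Schwarz,
$$W(s)-\mathbb EW=(\mathbb EX^{-\vartheta}-1)\mathbb EW+\operatorname{Cov}(X^{-\vartheta},W)\leq\Delta:=\vartheta\big(1.5v+1.25\sqrt{uv}\big)\leq0.03.$$
Since $\Phi(s,y)=\bar\phi+(y-b(s))W(s)$ and $0\leq y-b(s)\leq1$, we obtain
$$\Phi(s,y)\leq\mathbb E\,\Phi(s,a,y)-4\vartheta v+\Delta,\qquad(W(s)-1)^2\leq\mathbb E(W-1)^2-u+\Delta/4.$$
The extra terms sum to at most $-2\vartheta v-u+2\vartheta\sqrt{uv}\leq0$. Averaging (5) proves (4). This gives the bound on $\bar\phi$ and $e\geq0$.

For the upper bound on $e$, let $w$ be the likelihood ratio of $\mu$ to $\pi$ on the continuation after $(s,a)$. Then $\Phi(s,a,y)$ is the expectation under $\pi$ of $w^{1-\alpha}(c+y+\text{future reward})$. The tangent inequality $w^{1-\alpha}\geq1-(\alpha-1)(w-1)$, which is Lemma A.1 of EMV, yields
$$\Phi(s,a,y)\geq c+y+Q^\pi(s,a)-(\alpha-1)(Q^\mu-Q^\pi)(s,a).$$
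The same inequality holds for states. For $\alpha>1$, comparison with (4) and (5) gives monotonicity. For $\alpha=1$, the ratio $\mu/\pi$ is increasing in $Q^\pi$. Thus $\sum_a\mu Q^\pi\geq V^\pi$, and monotonicity follows by backward induction. □

## A.2 PROOFS OF SECTION 4

*Proof of Theorem 4.1.* We show by backward induction that $W_k(s)-1$, $\Phi_k(s,0)-c-V^*(s)$ and $V_k(s)-V^*(s)$ decay geometrically in $k$.

Suppose this holds at the successors of $s$. Then $\phi_k(s,a)$ equals $c+\widehat b_k(s)+Q^*(s,a)$ up to a geometrically small error, where $\widehat b_k(s)\in[0,1]$. By (2), the odds of any suboptimal action against an optimal one decay geometrically. Hence $\bar\phi_k(s)-c-\widehat b_k(s)-V^*(s)$ decays geometrically. By (3) and $c>0$, so does $\tilde\pi_k(\cdot|s)-\pi_k(\cdot|s)$. The three claims at $s$ follow. □

*Proof of Theorem 4.2.* Fix $s$ and an optimal action $a^*$. Put
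$$\delta_k=V^*(s)-V_k(s),\qquad\delta'_k=Q^*(s,a^*)-Q_k(s,a^*).$$
Both sequences are non-increasing by Theorem 3.2. That theorem and the mean value theorem give some $\xi_k\in[c,c+1]$ with
$$\alpha\log\frac{\pi_{k+1}(a^*|s)}{\pi_k(a^*|s)}=\log\frac{\phi_k(s,a^*)}{\bar\phi_k(s)}\geq\frac{\delta_k-\delta'_k}{\xi_k}-\frac{\alpha-1}{c}(\delta'_k-\delta'_{k+1}).$$
Summing over $k$, we find
$$\sum_{k<K}\eta_k(\delta_k-\delta_k')\leq B\quad\text{for every }K,\qquad\eta_k=c/\xi_k\in[1-1/c,1].\tag{6}$$

Regard each sequence as a step function whose $k$-th value is taken on $[k+1,k+2)$. Set $\|\delta\|=\int_1^\infty t^{\nu-1}\delta(t)\,dt$. The function $\delta'$ is a fixed convex combination of the functions $\delta$ at successor states, and $\delta=0$ at terminal states. Applying Lemma A.1 at most $H$ times gives
$$\|\delta\|\leq2BH\exp\left(\frac{48H}{(1-\nu)c^2}\right).$$
Finally, monotonicity gives $\|\delta\|\geq\delta_k\int_1^{k+2}t^{\nu-1}dt\geq\delta_k(k+1)^\nu/2$. □

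## A.3 PROOFS OF SECTION 5

*Proof of Theorem 5.1.* Let $M$ be a sufficiently large odd integer. Constants hidden in $O(\cdot)$ are absolute and do not depend on $M$. We choose $M$ larger than finitely many such constants. Until Step 8, assume $c\geq M$.

Let $\bar c=c+1/4$, and let $m$ be an even integer nearest to $96\pi M\bar c$. Set
$$\sigma=\frac1{Mm^2},\qquad\rho=M^{-5},\qquad N=\lfloor H/2\rfloor-1,\qquad L=3\log N,\qquad t_0=\frac{\alpha\bar cL}{\rho\sigma^2}.$$
For large enough $C$, the hypothesis gives $N\geq16/\sigma$.

We measure iterations on a logarithmic scale. *Time* $x\geq0$ refers to iteration $k(x)=\lfloor t_0(e^{\sigma x}-1)\rfloor$, and $x_k=\sigma^{-1}\log(1+k/t_0)$. Note that $0\leq x-x_{k(x)}\leq1$.

Let $m_n=m$ for even $n$ and $m_n=m+2$ for odd $n$. Put $q_n=e^{-\sigma m_n}$. With $z=e^{-\sigma(n-x)^+}$, define the target value profile and the target baseline:
$$F_n(x)=q_n^{\lceil(n-x)^+/m_n\rceil},\qquad b^\circ(n,x)=\frac14+\frac{1-z}{8}\sin\frac{2\pi(n-x)}{m_n}.$$
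We will use the identity $q_nF_{n-m_n}=\min\{F_n,q_n\}$.

**Step 1: The instance.** The *core* has states $1,\dots,N$. Moving to an index $\leq0$ means terminating with reward $\rho$. There are no other rewards in the core.

Action `stay` moves from $n$ to $n-m_n$ with probability $q_n$, and otherwise terminates with reward $0$. Action `switch` depends on a parameter $\theta_n\in[0,1]$, as in the table. The initial odds of `stay` against `switch` are $\lceil\exp\lambda_n^\circ\rceil$.

| Range | Action `switch` moves to | $\lambda_n^\circ$ |
|---|---|---|
| $n\leq4M$ | $0$ | $\frac L\sigma\int_0^ne^{\sigma x}(1-F_n)\,dx$ |
| $4M<n\leq1/\sigma$ | $0$ with probability $\frac{1+\theta_n}2$, else $n-2M$ | $\frac L\sigma\int_0^ne^{\sigma x}\big(\frac34+\frac14F_{n-2M}-F_n\big)dx$ |
| $n>1/\sigma$ | $n-3M$ with probability $\theta_n$, else $n-M$ | $2L+\frac{2ML}\sigma(e^{-\sigma n}-e^{-2\sigma n})$ |

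In all cases $0\leq\lambda_n^\circ\leq2L/\sigma^2$. Always switching earns $\rho$ from every core state.

The *clock* precedes the core. It has nodes $u_0=s_0,u_1,\dots,u_{N-1}$ and leaves $0,\dots,N$. At $u_j$, the agent either exits to leaf $j$ or continues to $u_{j+1}$, where $u_N$ denotes leaf $N$. These moves pay nothing. The initial odds of exiting at $u_{j-1}$ are $\lceil\exp(\frac L\sigma(1-e^{-\sigma j}))\rceil$.

If $n+m_n>N$, let $f_n=1$ and $\beta(n,x)=b^\circ(n,x)$. Otherwise, let
$$f_n=1-q_n,\qquad\beta(n,x)=\frac14+\frac{1-(1+q_n)z}{8}\sin\frac{2\pi(n-x)}{m_n}.$$
Both $\beta$ and $b^\circ$ take values in $[1/8,3/8]$ and are $O(1/m)$-Lipschitz in $x$. For $x\leq n\leq N-m_n$, direct substitution gives $b^\circ(n,x)=f_n\beta(n,x)+q_nb^\circ(n+m_n,x)$. Summing over $i\geq0$ with $n+im_n\leq N$, we obtain for $x\leq n$
$$\sum_iq_n^if_{n+im_n}=1,\qquad\sum_iq_n^if_{n+im_n}\,\beta(n+im_n,x)=b^\circ(n,x).\tag{7}$$

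Let $Z=\sum_nf_n$ and $g_j=\rho\sigma\sum_{i=1}^je^{-\sigma i}\leq\rho$. Leaf $j$ has one action. With probability $f_n/(2Z)$, it enters core state $n$ and pays $\beta(n,j)$. With the remaining probability $1/2$, it terminates and pays
$$\frac12-\frac1Z\sum_nf_n\beta(n,j)+2g_j.$$
All returns lie in $[1/8,1]$. There are $3N+1$ non-terminal states, and trajectories have at most $2N+1$ transitions.

**Step 2: Choosing the parameters.** For $k<k(N+1)$, let $I_k(n)$ be the closed interval of radius $1/M$ around $b^\circ(n,x_k)$ if $x_k<n$. Otherwise, let $I_k(n)=[0,1/2]$.

Given $\theta\in[0,1]^N$ and numbers $b_k(n)\in I_k(n)$, generate policies by (2), using these baselines in the core and zero elsewhere. The baselines are admissible, so Theorem 3.2 applies. Let $\lambda_n(x)$ be the log-odds of `stay` at state $n$ and time $x$. Let $\widehat b_k$ be the true baseline of the pair $(\pi_k,\pi_{k+1})$. Consider the map
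$$\theta_n\mapsto\operatorname{proj}_{[0,1]}\big(\theta_n+\lambda_n(n)\big),\qquad b_k(n)\mapsto\operatorname{proj}_{I_k(n)}\widehat b_k(n).$$
It is continuous, because every core state receives positive weight directly from the leaves. By Brouwer's theorem it has a fixed point, which we use from now on. For each $n$,
$$\lambda_n(n)=0,\quad\text{or}\quad\big(\theta_n=0,\ \lambda_n(n)<0\big),\quad\text{or}\quad\big(\theta_n=1,\ \lambda_n(n)>0\big).\tag{8}$$
Steps 3–6 analyze this auxiliary sequence of policies. Step 7 shows that it is the true iteration.

**Step 3: Dynamics in the core.** Let $D_n(x)=(Q_k(n,\texttt{switch})-Q_k(n,\texttt{stay}))/\rho$ at $k=k(x)$. By Theorem 3.2 and the mean value theorem, one iteration changes the log-odds by
$$\frac{-\rho D_n-e(n,\texttt{stay})+e(n,\texttt{switch})}{\alpha\xi},\qquad\xi\in[c+b_k(n),\,c+b_k(n)+\rho].$$
The terms $e$ contribute $O(1)$ over all iterations. Put $\eta_n(x)=\bar c/\xi$. Writing the sum over iterations as an integral gives
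$$\lambda_n(x')-\lambda_n(x)=-\frac L\sigma\int_x^{x'}e^{\sigma y}\,\eta_n(y)D_n(y)\,dy+O(1).\tag{9}$$
We always have $\eta_n=1+O(1/c)\geq1/2$. For $x<n$, the choice of $I_k(n)$ and $c\geq M$ give
$$\eta_n(x)=1-\frac{1-z}{8\bar c}\sin\frac{2\pi(n-x)}{m_n}+O\Big(\frac1{Mc}\Big).\tag{10}$$

Call state $n$ *on time* if $\lambda_n\geq L$ on $[0,n-1]$ and $\lambda_n\leq-L$ on $[n+1,N+1]$. If states $1,\dots,n$ are on time, then
$$(1-\sigma)F_n(x-1)\leq V_{k(x)}(n)/\rho\leq(1+\sigma)F_n(x+1),\qquad0\leq x\leq N+1.\tag{11}$$
To see this, prove by induction the stronger version with factors $(1-N^{-3})^n$ and $(1+10N^{-3})^n$. Indices $\leq0$ satisfy it with factor $1$. In the following, action values are divided by $\rho$, and the inductive factors are omitted.

- The upper bound is trivial for $x\geq n-1$. For $x<n-1$, `stay` has value at most $F_n(x+1)$. Action `switch` has probability at most $e^{-L}=N^{-3}$ and value at most $10F_n(x+1)$. Indeed, $F_{n-M},F_{n-3M}\leq2F_n$, and $F_n\geq e^{-2}$ at non-negative times when $n\leq1/\sigma$.
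- For the lower bound, `stay` has value at least $F_n(x-1)$ when $x<n+1$, and `switch` has value at least $1$ when $x\geq n-1$. Outside these ranges, the respective action has probability at most $N^{-3}$.

We now prove by induction that every state is on time. Suppose this holds below $n$. For $x\geq n$, Equation (11) at the successors gives $D_n\geq1-\sigma-q_n\geq\sigma m/2$. By (9), the condition on $[n+1,N+1]$ follows once we know that
$$|\lambda_n(n)|\leq Lm/16.\tag{12}$$

**Step 4: States $n\leq1/\sigma$.** Since $F_{n-2M}(x-1)\geq F_n(x+1)$, Equation (11) gives $D_n\geq(1-q_n)/2-\sigma\geq\sigma m/4$ at all times. By (9), condition (12) then also implies $\lambda_n\geq L$ on $[0,n-1]$. It remains to prove (12).

If $n\leq4M$, then on $[0,n)$ we have $D_n=1-F_n$ exactly, and $\eta_n=1+O(1/(Mc))$. Hence $\lambda_n(n)=O(Lm/M)$, which gives (12).

If $n>4M$, then on $[0,n)$
$$D_n=\Big(\frac34+\frac14F_{n-2M}-F_n\Big)+\Big(\frac{\theta_n}2-\frac14\Big)(1-F_{n-2M})+E.$$
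By (11), $\int_0^n|E|=O(\sigma(n+m))$. Also $\int_0^n|D_n|=O(\sigma n(n+m))$. Thus (9) yields
$$\lambda_n(n)=-\frac L\sigma\Big(\frac{\theta_n}2-\frac14\Big)\int_0^ne^{\sigma x}(1-F_{n-2M})\,dx+O\Big(\frac{Ln(n+m)}M\Big).$$
The integral is at least $\int_0^{n/2}(1-e^{-\sigma\max\{u,m\}})\,du\geq\sigma n(n+m)/32$. Therefore $\lambda_n(n)>0$ if $\theta_n=0$, and $\lambda_n(n)<0$ if $\theta_n=1$. By (8), $\lambda_n(n)=0$.

**Step 5: States $n>1/\sigma$.** Use the variable $d=n-x\in[0,n]$, so that $z=e^{-\sigma d}$. Let $m'=m_{n-1}$. Since $M$ is odd, this is the period of both successors under `switch`.

Let $\psi(v)=1/2-\{v\}$ be the sawtooth function. For $\gamma\in\{M-1,3M-1\}$ and almost every $d$,
$$F_n(x)=z\exp\Big(-\sigma m_n\big[\tfrac12+\psi(\tfrac d{m_n})\big]\Big),\qquad F_{n-\gamma-1}(x-1)=z\exp\Big(\sigma\gamma-\sigma m'\big[\tfrac12+\psi(\tfrac{d-\gamma}{m'})\big]\Big).$$
Let $\omega(d)$ be the average of $m_n\psi(d/m_n)-m'\psi((d-\gamma)/m')$ over these two values of $\gamma$, with weights $1-\theta_n$ and $\theta_n$. Put $\bar\gamma=M+2M\theta_n$. Expanding the exponentials, and using $\sigma m^2\leq1$ and (11), gives
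$$\frac{D_n}{\sigma z}=\bar\gamma+\omega(d)+E_1(d)+E_2(d)+O(1).$$
The terms $E_1$ and $E_2$ account for the unit time shifts in (11).

- For `switch`, we compared with the lower profile. So $0\leq E_1=O(m)$, and $E_1$ vanishes at distance more than $1$ from the jumps of $F_{n-M}$ and $F_{n-3M}$.
- For `stay`, $|E_2|=O(m)$, and $E_2$ vanishes unless $d$ is within $1$ of a positive multiple of $m_n$.

Multiply by (10). Since $m_n/(16\pi\bar c)=6M+O(1)$, we obtain
$$\frac{\eta_nD_n}{\sigma z}=\bar\gamma-6M(1-z)+\Xi(d),\tag{13}$$
where
$$\Xi=\omega+(1-z)\Omega+\eta_n(E_1+E_2)+O(1),\qquad\Omega(d)=\frac1{8\bar c}\Big(\frac{m_n}{2\pi}-\omega(d)\sin\frac{2\pi d}{m_n}\Big).$$
The term $-6M(1-z)$ is the bias toward `stay` created by the baseline. We claim that
$$\Big|\int_d^nz^2\,\Xi\Big|=O\big(e^{-2\sigma d}/\sigma\big),\qquad\int_0^dz^2\,\Xi\geq-O(d).\tag{14}$$

By Lemma A.2, the primitive of $\omega$ from $0$ is $O(m^2)$ and is at least $-3d$. The weight $z^2$ is positive and decreasing, so integration by parts gives both bounds for $\omega$.

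By the same lemma, $\Omega$ has period $m_nm'$, mean zero and size $O(M)$. Its primitive is therefore $O(Mm^2)=O(1/\sigma)$. The weight $z^2(1-z)$ has supremum and total variation $O(e^{-2\sigma d})$ on $[d,n]$, and $O(\sigma d)$ on $[0,d]$. Integration by parts gives both bounds for this term.

The integral of $|E_1|+|E_2|$ over any interval of length $m$ is $O(m)$, which gives the first bound for these terms. The second follows from $E_1\geq0$ and $\int_0^d|E_2|=O(d)$. The $O(1)$ term satisfies both bounds. This proves (14).

A primitive of $z^2(2M-6M(1-z))$ with respect to $d$ is $\frac{2M}\sigma z^2(1-z)$. Insert (13), (14) and the value of $\lambda_n^\circ$ into (9), using $e^{\sigma x}=e^{\sigma n}z$. The result is
$$\lambda_n(n-d)=2L+O(1)+\frac{Le^{\sigma n}}\sigma\Big[2Mz^2(1-z)-\frac{\bar\gamma-2M}2\big(z^2-e^{-2\sigma n}\big)+O(z^2)\Big].\tag{15}$$
At $d=0$, this is positive if $\theta_n=0$ and negative if $\theta_n=1$, because $\sigma n>1$. By (8), $\lambda_n(n)=0$. This proves (12), and (15) then forces $\bar\gamma=2M+O(1)$.

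If $z\leq1/2$, the bracket in (15) is now positive, so $\lambda_n(n-d)\geq L$. If $z\geq1/2$ and $d\geq1$, integrate (9) backward from time $n$ instead. The second bound in (14) and $1-z\geq\sigma d/2$ give
$$\lambda_n(n-d)\geq Le^{\sigma n}\big(Md/4-O(d)\big)-O(1)\geq L.$$
Thus every core state is on time.

**Step 6: The clock keeps time.** Let $P_k(j)$ be the probability of reaching leaf $j$ under $\pi_k$, and let $\phi_k(j)$ be the value of $\phi$ at that leaf. The factors in (2) telescope along the clock, so
$$P_{k+1}(j)=P_k(j)\big(\phi_k(j)/\bar\phi_k(s_0)\big)^{1/\alpha}.$$
The terminal reward at each leaf cancels its mean entry reward. Hence
$$\phi_k(j)=\bar c+g_j+v_k-e_k(j),$$
where $v_k\in[0,\rho/2]$ does not depend on $j$, and $\sum_ke_k(j)\leq\alpha-1$. Summing over iterations and including the initial odds gives
$$\log\frac{P_k(j)}{P_k(j-1)}=\frac L\sigma\Big[e^{\sigma(x_k-j)}\big(1+O(\rho/c)\big)-1\Big]+O(1).$$

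Let $w=m/M^2\geq1$. Then $\rho/c=O(\sigma w/M)$. The display is therefore at least $1$ for $j\leq x_k-w$, and at most $-1$ for $j\geq x_k+w$. For $x_k\leq N$, it follows that $\sum_jP_k(j)|j-x_k|=O(w)$.

The path weight of leaf $j$ is $P_k(j)(\bar\phi_k(s_0)/\phi_k(j))^\vartheta$, which is within a factor $1.1$ of $P_k(j)$. Consequently, the weighted mean reward on direct entry to any core state $n$ is
$$\beta(n,x_k)+O(w/m)=\beta(n,x_k)+O(M^{-2}).\tag{16}$$

**Step 7: The baselines are the true ones.** Every $\widehat b_k(n)$ is an average of entry rewards, so it lies in $[1/8,3/8]$. Thus $\widehat b_k(n)\in I_k(n)$ when $x_k\geq n$.

Suppose $x_k<n$. Every state $n'>n$ is on time, so $\pi_k(\texttt{switch}|n')\leq N^{-3}$. The quantity $\bar\phi$ lies between the geometric and arithmetic means of $\phi$. Hence (3) gives
$$\tilde\pi_k(\texttt{stay}|n')=1+O(N^{-3}),\qquad\tilde\pi_k(\texttt{switch}|n')=O(N^{-3}).$$

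Normalize the weights so that direct entry to $n'$ has weight $f_{n'}$. The total entry weight is at most $N$, and core paths have at most $N$ steps. So the paths to $n$ that use `switch` have total weight $O(1/N)$. The other paths enter at some $n+im_n$, and those entering there have weight $q_n^if_{n+im_n}(1+O(N^{-2}))$. By (7) and (16),
$$\widehat b_k(n)=b^\circ(n,x_k)+O(M^{-2})\in I_k(n).$$
The projections onto $I_k(n)$ in Step 2 are therefore inactive, and $b_k=\widehat b_k$ in the core. Both baselines vanish at the clock nodes and leaves. By Proposition 3.1, the sequence is exactly iteration (1).

**Step 8: Conclusion.** If $x_k\leq N/2$ and $n\geq3N/4$, then (11) and $\sigma N\geq16$ give $V_k(n)\leq\rho/2$. These states carry at least $1/7$ of $Z$. Indeed, every $f_n$ is at least $1-e^{-\sigma m}$, and for $n<3N/4$ it is at most twice that.

Changing the core policy to always switch would therefore gain at least $\rho/28$. This holds for all $k\leq t_0(e^{\sigma N/2}-1)$, and in particular for $k\leq e^{\sigma N/4}$. With $M$ fixed, $\sigma=\Theta(c^{-2})$. This gives the claimed number of iterations and the bound on $\Lambda$.

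For $c<M$, take the instance built for offset $M$, and let $a=(c+1)/(M+1)$. Multiply all rewards by $a$, and add $aM-c\geq0$ to each transition leaving a leaf. The new returns lie in $(0,1]$ and satisfy $c+\mathcal R'=a(M+\mathcal R)$. The iterates are unchanged, and the gap shrinks by a factor of at most $M+1$.

Finally, all initial odds are integers. Repeat each favored action that many times and start from the uniform policy. By (2), copies of an action remain equally likely, and their total probability evolves as before. □

*Proof of Corollary 5.2.* Sufficiency follows from Theorem 4.2. Otherwise, $H/(c^2\log H)\to\infty$ along a subsequence. There, Theorem 5.1 gives a superpolynomial number of iterations with constant $\varepsilon$ and $\Lambda=H^{O(1)}$. □

*Proof of Corollary 5.3.* Values are monotone, since $\pi_{k+1}/\pi_k$ is increasing in $Q_k$. Non-negativity of the KL divergence gives, at each state,
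$$\log\sum_a\pi_k\,e^{(Q_k-V_k)/\xi_k}\leq\sum_a\pi_{k+1}\frac{Q_k-V_k}{\xi_k}\leq\frac{V_{k+1}-V_k}c.$$
Hence (6) holds with $B=c\Lambda+1$, and the proof of Theorem 4.2 applies.

For the lower bound with $c\geq M$, enter the core directly with probabilities $f_n/Z$, and set $\xi_k(n)=c+b^\circ(n,x_k)$. Equations (9) and (10) hold with $\alpha=1$. Apply Brouwer's theorem to $\theta$ alone, and then Steps 3–5 and 8. For $c<M$, multiply the rewards and the $\xi_k$ of the instance for $M$ by $(c+1)/(M+1)$. □

*Proof of Remark 5.4.* Let $y(s)$ be the past reward at $s$, splitting terminal states according to it. Then $\widehat b_k=y$ and $\phi_k(s,a)=\sum_{s'}P(s'|s,a)\bar\phi_k(s')$. Put $U=c+y+V^*$ and $T_k=\log(U/\bar\phi_k)$, which vanishes at terminal states.

For an optimal action $a^*$, the numbers $P(s'|s,a^*)U(s')/U(s)$ form a probability distribution. Jensen's inequality gives
$$T_k(s)\leq\alpha\log\frac{\pi_{k+1}(a^*|s)}{\pi_k(a^*|s)}+\sum_{s'}P(s'|s,a^*)\frac{U(s')}{U(s)}\,T_k(s').$$
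Summing over iterations and unrolling yields $\sum_{i\leq k}T_i(s_0)\leq\alpha\Lambda H$. Comparing with $\mu=\pi_i$ in (1) gives $\bar\phi_i(s_0)\leq c+J(\pi_i)$, with equality for $\alpha=1$. Since $J(\pi_i)\leq J(\pi_k)$ for $i\leq k$, the claim follows. □

## A.4 TECHNICAL LEMMAS

**Lemma A.1.** *Let $c\geq10$, $B\geq1$ and $\nu\in(0,1)$. Let $\delta,\delta':[1,\infty)\to[0,1]$ be non-increasing, with $\delta'$ integrable. Suppose that $\eta$ takes values in $[1-1/c,1]$ and that $\int_1^t\eta\,(\delta-\delta')\leq B$ for all $t$. Then $\delta$ is integrable and, with $\|f\|=\int_1^\infty t^{\nu-1}|f(t)|\,dt$,*
$$\|\delta\|\leq\exp\left(\frac{48}{(1-\nu)c^2}\right)\|\delta'\|+2B.$$

*Proof.* Integrability follows from $\eta\geq1/2$. Put $g=\delta-\delta'$, $D=\delta+\delta'$ and $G(t)=B-\int_1^t\eta g$. The function $G$ is bounded and non-negative. Let $I=\int_1^\infty t^{\nu-2}G(t)\,dt$. Integration by parts gives $\int_1^\infty t^{\nu-1}\eta g=B-(1-\nu)I$. Hence
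$$\|\delta\|-\|\delta'\|\leq B-(1-\nu)I+\|g\|/c.\tag{17}$$

Fix $\ell\in(0,1]$ and consider the interval $[t,(1+\ell)t]$. The oscillation of $g$ there is at most $D(t)-D((1+\ell)t)$. If $g$ changes sign on the interval, this also bounds $|g(t)|$. Otherwise, $G$ is monotone there with slope at least $\frac12\inf|g|$ in absolute value. Since $G\geq0$, its integral over the interval is at least $\frac14(\ell t)^2\inf|g|$. In both cases,
$$|g(t)|\leq D(t)-D((1+\ell)t)+\frac4{(\ell t)^2}\int_t^{(1+\ell)t}G.$$

Integrate against $t^{\nu-1}$. For the first two terms, change variables and use $D\leq2$. For the last, use Fubini's theorem and $\int_{u/(1+\ell)}^ut^{\nu-3}dt\leq4\ell u^{\nu-2}$. We obtain
$$\|g\|\leq\ell(\|D\|+2)+16I/\ell.$$

Choose $\ell=16/((1-\nu)c)$. If $\ell\leq1$, the terms in $I$ cancel in (17). If $\ell>1$, use $\|g\|\leq\|D\|$ instead. With $\kappa=\min\{\ell,1\}/c\leq1/10$, both cases give
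$$\|\delta\|-\|\delta'\|\leq B+\kappa(\|\delta\|+\|\delta'\|+2).$$
Rearranging yields $\|\delta\|\leq e^{3\kappa}\|\delta'\|+2B$. □

**Lemma A.2.** *Let $m_1,m_2>2$ be integers with $|m_1-m_2|=2$, let $\gamma\in\mathbb R$, and let $\omega(d)=m_1\psi(d/m_1)-m_2\psi((d-\gamma)/m_2)$, where $\psi(v)=1/2-\{v\}$. Then:*

*(i) for $d\geq0$, the primitive $S(d)=\int_0^d\omega$ satisfies $|S(d)|\leq m_1^2+m_2^2$ and $S(d)\geq-3d$;*

*(ii) the function $\omega(d)\sin(2\pi d/m_1)$ has period $m_1m_2$ and mean $m_1/(2\pi)$.*

*Proof.* The primitive of $\psi$ is $\Psi(v)=\{v\}(1-\{v\})/2\in[0,1/8]$. It vanishes at $0$ and is a concave increasing function of the distance from $v$ to $\mathbb Z$, so it is subadditive. Therefore
$$S(d)=m_1^2\Psi\Big(\frac d{m_1}\Big)-m_2^2\Big[\Psi\Big(\frac{d-\gamma}{m_2}\Big)-\Psi\Big(\frac{-\gamma}{m_2}\Big)\Big]\geq m_1^2\Psi\Big(\frac d{m_1}\Big)-m_2^2\Psi\Big(\frac d{m_2}\Big).$$
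The equality gives the bound on $|S|$. The derivative of $u\mapsto u^2\Psi(d/u)$ is $2u\Psi(d/u)-d\,\psi(d/u)$ almost everywhere. Its absolute value is at most $3d/2$, because $\Psi(v)\leq v/2$ for $v\geq0$. This proves (i).

For (ii), the first term of $\omega$ contributes $m_1\int_0^1\psi(v)\sin(2\pi v)\,dv=m_1/(2\pi)$. The frequencies of the second term are integer multiples of $1/m_2$. None equals $\pm1/m_1$, so that term contributes zero. □
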